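# A Short Proof of the Rate of Information-Directed Pessimistic Value Iteration, with a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Offline reinforcement learning (RL) must select a policy from a fixed batch of transitions, and pessimistic methods do so by penalizing unreliable value estimates. The main theorem of Koppel et al. (2024) asserts that value iteration with a Stein discrepancy penalty has expected sub-optimality of leading order $\sqrt{SC^\star/((1-\gamma)^4T)}$. We show that this is false for the algorithm as printed, already with two states. We then prove the same bound, under the same hypothesis, for a corrected algorithm in which the penalty is computed once and clipped, and values are kept nonnegative. The proof takes about a page and imports no concentration result other than Hoeffding's inequality. Its key step restores the true Bellman equation at one state and compares signs. This replaces the family of absorbing models and the covering argument of earlier offline analyses.

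## 1. Introduction

In offline RL, a learner sees $T$ transitions of a Markov decision process (MDP) with $S$ states and effective horizon $H=1/(1-\gamma)$, and cannot collect more. Pessimism subtracts a penalty from the estimated value of each action. The data then need to cover only an optimal policy, up to a density ratio $C^\star$ (Jin et al., 2021; Rashidinejad et al., 2021). Koppel et al. (2024) take the penalty to be a discrete Stein discrepancy and call the resulting method IDP-VI. Their Theorem 4.3 states that, up to logarithms,

$$
\mathbb E\big[J(\pi^\star)-J(\hat\pi)\big]\;\lesssim\;\frac{H^4SC^\star}{T}+\sqrt{\frac{H^4SC^\star}{T}}. \tag{1.1}
$$

The obstacle to such a bound is that the computed value function depends on the samples used to estimate its expectation. Using fresh data at each iteration loses a factor $\sqrt H$ (Rashidinejad et al., 2021). Controlling all value functions at once loses $\sqrt S$ (Wang et al., 2024, Theorem 1). Li et al. (2024) avoid both losses by building a continuum of absorbing MDPs and covering it with a net. For learning with a generative model, Zurek & Chen (2026) replace the net by two endpoints. These leave-one-out arguments bound the *size* of the estimation error, although pessimism concerns only the *sign* of a Bellman residual. This suggests a question:

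*Can (1.1) be proved without ever bounding the estimation error of the computed value function?*

It can, once the algorithm is corrected. Our **contributions** are to:

- correct IDP-VI so that it has the properties its original analysis relies on (Sec. 3);
- prove (1.1) for the corrected method, with explicit constants, arbitrary transitions and a smaller lower-order term (Theorem 4.2);
- show that the uncorrected method can have constant sub-optimality as $T\to\infty$, so that the printed statement admits no proof (Proposition 5.1).

Appendix A compares our proof with earlier ones. We do not treat the companion Q-learning result of Koppel et al. (2024, Theorem 4.4), whose bound is that of Yan et al. (2023).

## 2. Problem Formulation

The MDP has finite state and action spaces $\mathcal S,\mathcal A$, transition rows $P_{s,a}\in\Delta(\mathcal S)$, rewards $R(s,a)\in[0,1]$, discount $\gamma\in(0,1)$ and initial law $\rho$. Distributions are row vectors, inequalities between vectors are entrywise, and $\|\cdot\|$ is the maximum norm.

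A policy $\pi$ has value $V_\pi\in\mathcal V:=[0,H]^{\mathcal S}$, return $J(\pi)=\rho V_\pi$, and occupancy measures

$$
\mu_\pi(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P(s_t=s\mid s_0\sim\rho,\pi),\qquad \mu_\pi(s,a)=\mu_\pi(s)\pi(a\mid s).
$$

### 2.1. Offline Reinforcement Learning

We use the setting of the original proof. The optimal policy $\pi^\star$ is deterministic. The batch consists of $T$ independent tuples $(s_u,a_u,R(s_u,a_u),s'_u)$ with $(s_u,a_u)\sim\mu_b$ and $s'_u\sim P_{s_u,a_u}$, where $\mu_b$ is the occupancy measure of a behavioral policy.

Let $N(s,a)$ count the samples at $(s,a)$. Let $\hat R(s,a)$ and $\hat P_{s,a}$ be the empirical reward and next-state law. At an unvisited pair, $\hat P_{s,a}$ is uniform and we set $\hat R(s,a)=0$. The true and empirical backups are

$$
B_{s,a}V=R(s,a)+\gamma P_{s,a}V,\qquad \hat B_{s,a}V=\hat R(s,a)+\gamma\hat P_{s,a}V.
$$

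Both lie in $[0,H]$ when $V\in\mathcal V$.

### 2.2. Pessimism in Offline RL

Given a penalty $b$, pessimistic value iteration starts from $V_0=0$ and runs

$$
Q_k(s,a)=\hat B_{s,a}V_{k-1}-b(s,a),\qquad V_k(s)=\max_aQ_k(s,a) \tag{2.1}
$$

for $K=\lceil H\log T\rceil$ steps. It returns $\hat\pi(s)\in\arg\max_aQ_K(s,a)$.

## 3. Information-Directed Pessimism

### 3.1. Discrete Stein Discrepancy

Encode the states as scalars, and let $\vee$ be a cyclic permutation of $\mathcal S$ with inverse $\wedge$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $l(x,y)=\exp(-\mathbb 1\{x\ne y\})$. The Stein operator of Yang et al. (2018) for a target law $q$ simplifies to $f(\wedge x)-\frac{q(\vee x)}{q(x)}f(x)$. The discrete Stein discrepancy of an empirical law $p$ is therefore

$$
\mathrm{DSD}(p,q)=\Big\|\sum_{x:\,p(x)>0}p(x)\Big[l(\wedge x,\cdot)-\frac{q(\vee x)}{q(x)}\,l(x,\cdot)\Big]\Big\|_{\mathcal H}. \tag{3.1}
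$$

### 3.2. The algorithm and its correction

IDP-VI runs (2.1) with the penalty $b^v(s,a)=H\cdot\mathrm{DSD}(\hat P_{s,a},q_{s,a})$ at visited pairs. An unvisited pair receives the largest penalty among the visited ones.

If the true score function is known, the target $q_{s,a}$ is $P_{s,a}$. Otherwise it maximizes $qV_{k-1}$ over an $\ell_1$-ball around $\hat P_{s,a}$ of radius $O\big(\sqrt{S\log(|\mathcal A|T/\delta)/N(s,a)}\big)$, following Jaksch et al. (2010). We take the confidence parameter $\delta$ to be fixed or polynomially small in $T$.

The original analysis relies on three properties: the penalty dominates the estimation error, it decays like $N^{-1/2}$, and the iterates increase. The algorithm does not enforce them. Define

$$
\beta(s,a)=H\sqrt{\frac{\log T}{\max\{N(s,a),1\}}}.
$$

**Corrected IDP-VI** makes three changes.

- *Freeze.* Compute $b^v$ once, from $V_0=0$, breaking ties by a fixed order of the states.
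- *Clip.* Use $b=\min\{2\beta,\max\{\beta,b^v\}\}$ at visited pairs and $b=\beta$ elsewhere. An undefined discrepancy counts as $+\infty$.
- *Truncate.* Set $V_k(s)=\max\{0,\max_aQ_k(s,a)\}$.

Thus $V_k=F^k0$, where

$$
(FV)(s)=\max\Big\{0,\ \max_a\big[\hat B_{s,a}V-b(s,a)\big]\Big\}.
$$

The analysis uses only the following property of the penalty, which holds for either target and any state encoding:

$$
\beta\le b\le2\beta,\quad\text{and }b(s,a)\text{ depends on the data only through the samples at }(s,a). \tag{3.2}
$$

## 4. Convergence

The only hypothesis is that of the original theorem.

**Assumption 4.1** (Single-policy concentrability). *There is $C^\star\ge1$ such that $\mu_{\pi^\star}(s,a)\le C^\star\mu_b(s,a)$ for all $(s,a)$.*

**Theorem 4.2.** *Let $T\ge3$ and let Assumption 4.1 hold. Corrected IDP-VI, run with its clipped Stein penalty or any other penalty satisfying (3.2), returns a policy with*

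$$
\mathbb E\big[J(\pi^\star)-J(\hat\pi)\big]\;\le\;3\sqrt{\frac{2SC^\star\log T}{(1-\gamma)^4T}}+\frac{5}{(1-\gamma)^2T}.
$$

*In particular, (1.1) holds.*

The proof is in Appendices B–D. The bound has no dependence on the number of actions, and the algorithm does not need to know $C^\star$.

The theorem includes the plain Hoeffding penalty $b=\beta$. So the rate holds for multimodal transitions with or without the Stein discrepancy, because Hoeffding's inequality requires boundedness and not unimodality.

## 5. Counterexamples

Both examples have $\mathcal S=\{0,1\}$, $\mathcal A=\{a,a'\}$, $\gamma=1/2$ and uniform $\rho$. Transitions depend only on the action, and the optimal policy always plays $a$.

| | $R(s,a)$ | $R(s,a')$ | $P_{s,a}(1)$ | $P_{s,a'}(1)$ | Behavioral policy | $C^\star$ |
|---|---|---|---|---|---|---|
| Example 1 | $1$ | $3/4$ | any $\theta\in[0,T^{-2}]$ | $1/2$ | uniform | $8$ |
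| Example 2 | $s$ | $s$ | $1/4$ | $1/8$ | always $a$ | $1$ |

**Proposition 5.1.** *For uncorrected IDP-VI, with either the true or the estimated target, $\liminf_{T\to\infty}\mathbb E[J(\pi^\star)-J(\hat\pi)]$ is at least $1/2$ in Example 1 and at least $1/32$ in Example 2. Hence (1.1) fails for that algorithm.*

The proof is in Appendix E. In Example 1 every pair is well covered, yet the penalty of the optimal action does not decay. This contradicts Lemma D.3 of Koppel et al. (2024) and motivates the upper clip.

In Example 2 the penalty of an unseen action vanishes, which motivates the lower clip. That MDP is fixed and all its transition probabilities are positive, so letting the constants in (1.1) depend on the MDP would not save the statement.

## 6. Conclusions

The rate claimed for IDP-VI fails for the printed algorithm and holds after the correction. Pessimism can be certified by a sign comparison with one auxiliary vector per state-action pair, without data splitting or covering.

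## A. Expanded Literature Review

| Analysis | Leading rate, up to logarithms | Reaches (1.1)? | Treatment of dependence |
|---|---|---|---|
| Rashidinejad et al. (2021) | $\sqrt{H^5SC^\star/T}$ | no | data splitting |
| Wang et al. (2024), Theorem 1 | $\sqrt{H^4S^2C^\star/T}$ | no | total variation ball |
| Li et al. (2024) | $\sqrt{H^3SC^\star/T}$ | yes | absorbing family and a net |
| Zurek & Chen (2026) | minimax for a generative model | different setting | absorbing family and two endpoints |
| Theorem 4.2 | $\sqrt{H^4SC^\star/T}$ | yes | one vector and a sign |

The established route to a bound as strong as (1.1) is that of Li et al. (2024); see also Chen et al. (2026, Chapter 6). Their variance-based penalty gives a sharper rate than ours. If that refinement is dropped, their decoupling argument still has to:

1. build an absorbing MDP for each possible value of a state;
2. identify the empirical solution within this family;
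3. prove that the family is Lipschitz in its parameter;
4. apply concentration on a net and transfer it to the empirical solution.

Lemma C.1 replaces all four steps and also handles stopping after $K$ iterations. Leave-one-out decoupling also underlies the recent offline analyses of Bahrami et al. (2026) and Liu (2026). The latter includes an $H^4$ bound for a Hoeffding penalty in the regularized setting.

Several ingredients of our proof come from earlier work. Removing one state's samples to obtain independence is due to Agarwal et al. (2020). The closest precedent for Lemma C.1 is Zurek & Chen (2026), who showed that monotonicity of a scalar Bellman residual can replace the net. They obtain two-sided, Bernstein-type bounds at the empirical value function. Our lemma is a one-sided relative that needs neither a parametrized family nor a bound of that kind.

The sign structure of a change at a single state is familiar from policy iteration; compare the line theorem of Dadashi et al. (2019). Step 3 of Appendix D adapts the usual proof of optimism by comparison with a fixed vector (e.g., Azar et al., 2017). Step 4 is the standard concentrability calculation (Rashidinejad et al., 2021).

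## B. Technical Preliminaries

**Hoeffding's inequality** (Hoeffding, 1963). If $\bar X$ is the mean of $n$ independent variables in $[0,H]$ and $t>0$, then each of the events $\bar X-\mathbb E\bar X>t$ and $\mathbb E\bar X-\bar X>t$ has probability at most $e^{-2nt^2/H^2}$.

**Contraction.** Each backup is monotone and $\gamma$-Lipschitz in $V$. Subtracting constants and taking maxima preserve both properties, so $F$ is a monotone $\gamma$-contraction of $\mathcal V$. Since $0\le F0\le1$,

$$
V_{K-1}\le V_K,\qquad \|FV_K-V_K\|\le\gamma^K\le1/T. \tag{B.1}
$$

**Telescoping.** Let $\pi$ be deterministic with transition matrix $P_\pi$, and let $V$ be any vector. The $s$-th entry of $(I-\gamma P_\pi)(V_\pi-V)$ is $B_{s,\pi(s)}V-V(s)$. Multiplying by $\rho(I-\gamma P_\pi)^{-1}=H\mu_\pi$ gives

$$
J(\pi)-\rho V=H\sum_s\mu_\pi(s)\big[B_{s,\pi(s)}V-V(s)\big]. \tag{B.2}
$$

## C. A Technical Lemma and Its Proof

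For a pair $(s,a)$, let $U=U^{s,a}\in\mathcal V$ solve the true equation at $s$ and the algorithm's equations elsewhere:

$$
U(s)=B_{s,a}U,\qquad U(x)=(FU)(x)\quad\text{for }x\ne s. \tag{C.1}
$$

The right-hand sides define a $\gamma$-contraction of $\mathcal V$, so $U$ exists and is unique. By (3.2), it uses no transition sampled from $s$. The lemma says that pessimism need only be checked at this vector.

**Lemma C.1.** *Let $V\in\mathcal V$ satisfy $\|FV-V\|\le\varepsilon$. If*

$$
V(s)\le\hat B_{s,a}V-b(s,a)\qquad\text{and}\qquad U(s)\ge\hat B_{s,a}U-b(s,a),
$$

*then $V(s)\le B_{s,a}V+2H\varepsilon$.*

*Proof.* Put $D=V-U$. Subtracting the two hypotheses gives $D(s)\le\gamma\hat P_{s,a}D\le\gamma\|D\|$. By (C.1), the quantity to be bounded is

$$
V(s)-B_{s,a}V=D(s)-\gamma P_{s,a}D. \tag{C.2}
$$

If $|D(s)|=\|D\|$, then $D(s)\le\gamma\|D\|$ forces $D(s)=-\|D\|$, so (C.2) is at most $0$.

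Otherwise $|D(x)|=\|D\|$ for some $x\ne s$. Then $\|D\|\le\varepsilon+|(FV)(x)-(FU)(x)|\le\varepsilon+\gamma\|D\|$. Hence $\|D\|\le H\varepsilon$, and (C.2) is at most $2H\varepsilon$. ∎

## D. Proof of Theorem 4.2

Write $V=V_K$ and $\beta^\star(s)=\beta(s,\pi^\star(s))$. Let $W\in\mathcal V$ be the unique solution, again by contraction, of

$$
W(s)=\max\{0,\ B_{s,\pi^\star(s)}W-3\beta^\star(s)\}. \tag{D.1}
$$

It depends on the data only through the counts $N$. We compare $J(\hat\pi)$ with $\rho V$, then $V$ with $W$, and finally $\rho W$ with $J(\pi^\star)$.

**Step 1: concentration.** Let $\mathcal E$ be the event that, for all $s$ and $a$,

$$
\hat B_{s,a}U^{s,a}\le B_{s,a}U^{s,a}+\beta(s,a),\qquad
B_{s,\pi^\star(s)}W\le\hat B_{s,\pi^\star(s)}W+\beta^\star(s). \tag{D.2}
$$

Condition on all the pairs $(s_u,a_u)$. Then $W$ is fixed, and the next states sampled at $(s,a)$ are i.i.d. from $P_{s,a}$ and independent of $U^{s,a}$. By Hoeffding's inequality, each inequality in (D.2) at a visited pair fails with probability at most $T^{-2}$. At an unvisited pair it always holds, because $\beta\ge H$ there. At most $T$ pairs are visited, so $\mathbb P(\mathcal E^c)\le2/T$.

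Steps 2 and 3 take place on $\mathcal E$.

**Step 2: the policy earns its estimate.** Fix $s$ and let $a=\hat\pi(s)$. If $V(s)>0$, then (B.1) gives

$$
V(s)=\hat B_{s,a}V_{K-1}-b(s,a)\le\hat B_{s,a}V-b(s,a).
$$

The second hypothesis of Lemma C.1 follows from (C.1), (D.2) and $b\ge\beta$. The lemma, with $\varepsilon=1/T$, gives $V(s)\le B_{s,a}V+2H/T$. This inequality is trivial if $V(s)=0$. By (B.2),

$$
\rho V\le J(\hat\pi)+2H^2/T. \tag{D.3}
$$

**Step 3: the estimate is nearly optimal.** By (D.1), (D.2) and $b\le2\beta$,

$$
W(s)\le\max\{0,\ \hat B_{s,\pi^\star(s)}W-2\beta^\star(s)\}\le(FW)(s).
$$

Monotonicity and contraction now give

$$
W\le F^KW\le F^K0+\gamma^KH\le V+H/T. \tag{D.4}
$$

Also $B_{s,\pi^\star(s)}W-W(s)\le3\beta^\star(s)$ by (D.1). So (B.2) yields

$$
J(\pi^\star)\le\rho W+3H\sum_s\mu_{\pi^\star}(s)\beta^\star(s). \tag{D.5}
$$

**Step 4: averaging.** Combine (D.3)–(D.5) on $\mathcal E$, and bound the loss by $H$ on $\mathcal E^c$. Since $H\ge1$,

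$$
\mathbb E\big[J(\pi^\star)-J(\hat\pi)\big]\le3H\,\mathbb E\sum_s\mu_{\pi^\star}(s)\beta^\star(s)+\frac{5H^2}{T}. \tag{D.6}
$$

For $n\sim\mathrm{Binomial}(T,p)$ with $p>0$,

$$
\mathbb E\frac1{\max\{n,1\}}\le\mathbb E\frac2{n+1}=\frac{2\big(1-(1-p)^{T+1}\big)}{(T+1)p}\le\frac2{Tp}.
$$

For each $s$ with $\mu_{\pi^\star}(s)>0$, apply this with $p=\mu_b(s,\pi^\star(s))\ge\mu_{\pi^\star}(s)/C^\star$. It gives $\mu_{\pi^\star}(s)\,\mathbb E[\beta^\star(s)^2]\le2H^2C^\star(\log T)/T$. By Jensen's inequality,

$$
\mathbb E\sum_s\mu_{\pi^\star}(s)\beta^\star(s)\le\Big(\sum_s\mu_{\pi^\star}(s)\,\mathbb E[\beta^\star(s)^2]\Big)^{1/2}\le H\sqrt{\frac{2SC^\star\log T}{T}}.
$$

Substituting into (D.6) proves the theorem. ∎

## E. Proof of Proposition 5.1

All limits are in probability as $T\to\infty$. In both examples, every pair with $\mu_b(s,a)>0$ has a count of order $T$. At such pairs $\hat P_{s,a}-P_{s,a}\to0$. For either target, also $q_{s,a}-P_{s,a}\to0$, uniformly over iterations.

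Formula (3.1) has two consequences.

1. If $p$ and $q$ tend to the same fully supported law, then $\mathrm{DSD}(p,q)\to0$. Indeed, the sum is continuous there and cancels when $p=q$.
2. If $p=(1,0)$ and $q\to(1,0)$, then $\mathrm{DSD}(p,q)=\big\|l(1,\cdot)-\frac{q(1)}{q(0)}l(0,\cdot)\big\|_{\mathcal H}\to1$.

It suffices to study (2.1) with the limiting rows and limiting penalized rewards. Those rewards will lie in $[-1,1]$, so the limiting iterates are bounded by $2$. If the actual rows (in $\ell_1$) and penalized rewards are within $\eta$ of their limits, the error $e_k$ in $Q_k$ satisfies $e_k\le2\eta+e_{k-1}/2$. Hence $e_k\le4\eta$ for every $k$.

**Example 1.** Every pair has $\mu_b\ge(1-\gamma)/4=1/8$, so $C^\star=8$ is valid. With probability at least $1-T\theta\to1$, every sample of action $a$ lands in state $0$. Since $H=2$, the penalties of $a$ and $a'$ tend to $2$ and $0$.

The limiting penalized rewards are thus $-1$ and $3/4$ at both states. The limiting $V_k$ are constant vectors, and $Q_k(s,a')-Q_k(s,a)=7/4$. With probability tending to one, $\hat\pi$ always plays $a'$ and loses $H/4=1/2$.

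The example also works for the one-hot encoding mentioned by Koppel et al. (2024). Flipping one coordinate leaves the state set, so every score equals $1$ and the Stein kernel is $2l$. The penalties then tend to $2\sqrt2$ and $2\sqrt{1+1/e}$. Their difference exceeds the reward gap $1/4$, so the outcome is the same.

**Example 2.** Here $V_{\pi^\star}(1)-V_{\pi^\star}(0)=1$, and the behavioral policy is $\pi^\star$, so $C^\star=1$. All penalties tend to $0$, including those of the unvisited action $a'$, whose empirical rows are uniform.

Let $g_k=V_k(1)-V_k(0)$ for the limiting iterates, so that $g_0=0$. If $g_{k-1}\in[0,1]$, then

$$
Q_k(0,a')-Q_k(0,a)=g_{k-1}/8,\qquad Q_k(1,a)-Q_k(1,a')=1-g_{k-1}/8.
$$

It follows that $g_k=Q_k(1,a)-Q_k(0,a')=1-g_{k-1}/8\in[7/8,1]$. So for $k\ge2$, action $a'$ wins at state $0$ by at least $7/64$, and $\hat\pi(0)=a'$ with probability tending to one. This choice loses at least $\rho(0)\,\gamma\,(1/4-1/8)=1/32$. ∎
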